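# An Optimal Speedup by Quantum Tunneling Walks on Double-Well Landscapes, Without Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum tunneling walk (QTW) evolves a wave packet under the Schrödinger equation whose potential is the objective function, and then measures its position. Liu, Su and Li showed that QTW can reach the second well of a double-well landscape exponentially faster than any classical algorithm, provided it is handed an initial state that depends on the hidden well and cannot be prepared efficiently. We remove this requirement and make the separation optimal. We construct smooth landscapes on $\mathbb R^d$ with two global minima, one saddle and no other critical point. On them, QTW carries a fixed Gaussian from the known well to the unknown one with $\mathrm{poly}(d)$ queries. Every classical algorithm needs $d^{\Omega(d)}$ queries, and cannot save even one query over exhaustive search.

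## 1 Introduction

Classical methods for nonconvex optimization learn about an objective $f\colon\mathbb R^d\to\mathbb R$ one point at a time. They struggle when a minimum is narrow and nothing in its surroundings points toward it. A quantum computer can instead simulate the Schrödinger equation

$$i\partial_t\Phi=H\Phi,\qquad H=-h^2\Delta+f, \tag{1}$$

whose solution depends on $f$ at many places at once. Liu, Su and Li [LSL23] turned this into the *quantum tunneling walk* (QTW): start in the local ground state of a known well, evolve for a random time, and measure the position. In a symmetric double well, the wave function oscillates between the two local ground states $\Phi_-$ and $\Phi_+$, so the measurement finds the second well.

Theorem 1.2 of [LSL23] gives a double well on which this takes $\mathrm{poly}(d)$ queries, while classical algorithms need $2^{\Omega(d)}$. However, QTW is given copies of $\Phi_-$ for free, and this state depends on the hidden well. It acts as quantum advice. The same paper proves that, without it, no quantum algorithm solves those instances with polynomially many queries. The assumption persists in the recent photonic work [Y+26].

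**Question 1.1.** Can QTW be exponentially faster than all classical algorithms when its initial state carries no information about the target?

Other algorithms based on Schrödinger dynamics have been studied since. The works [LZW23, H+25] compare them with particular classical solvers, and [S+26] shows that a classical path-integral method can match the tunneling exponent in some settings. Simulating Schrödinger operators is BQP-hard [ZLLW24].

The closest result is due to Leng, Wu, Wu and Zheng [LWWZ25]. Building on [GHV21], they prove an advice-free separation of $\mathrm{poly}(d)$ against $\exp(d^{\Omega(1)})$ for an adiabatic evolution with a time-dependent auxiliary potential. Zheng [Z26] obtains a bound of the same form for the textbook discrete adiabatic algorithm. As [LWWZ25] notes, any oracle separation can be encoded in an objective if one may design the quantum algorithm for it. The difficulty is to obtain a separation for a prescribed dynamics.

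**Question 1.2.** How large can the speedup of Schrödinger dynamics be, and how simple can the landscape be?

**Contributions.** We answer both questions for the following problem.

> **Main Problem.** A landscape has exactly two local minima, both global. Given one of them, find a point in the well $W_+$ around the other.

**Theorem 1.1 (informal version of Theorem 4.4).** *For every large $d$ there is a distribution over smooth landscapes on $\mathbb R^d$, each with two global minima, one saddle and no other critical point. One minimum is $0$. The other is uniform over $N\ge d^{d-2}$ publicly known points of the unit ball.*

- *Started from a Gaussian that is the same for all instances, QTW hits $W_+$ with constant probability using $\mathrm{poly}(d)$ queries. Its energy is far below the height of the saddle.*
- *A classical algorithm making $T$ local queries hits $W_+$ with probability at most $(T+0.01)/N$.*

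The classical bound is optimal in two senses. Trying the candidates one by one succeeds with probability $T/N$. Also, any well of inverse-polynomial radius in the unit ball can be hit with $d^{O(d)}$ queries. Lowering the second well slightly gives the same separation for global minimization (Corollary 4.5).

| | Dynamics | Advice | Classical lower bound |
|---|---|---|---|
| [LSL23] | QTW | needed | $2^{\Omega(d)}$ |
| [LWWZ25] | adiabatic, with an auxiliary potential | none | $\exp(d^{\Omega(1)})$ |
| This paper | QTW | none | $d^{\Omega(d)}$, optimal |

The proof has three ingredients.

1. **Tunneling through a circuit.** We join the wells by a long cavity, in which one coordinate acts as a clock, in the spirit of [F85, C09]. The weak tail of the local ground state passes through phase masks that focus it on the hidden well. Between masks it is mixed by the Talbot effect [BK96]. Talbot propagation and masks were proposed as qudit gates in [FMMW15].
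2. **Removing spurious minima.** We store the cavity in the zero-point energy of one extra coordinate, so that it creates no critical points. That zero-point energy acts as a potential is well known; see [S83].
3. **A coupling that fixes the queried entries.** We show that the unread mask entries can be changed, in a measure-preserving way, so as to move the focus to any other candidate. The idea of contracting two trajectories comes from the analysis of Kac's walk [PS17, LQSYZ23]. Here it has to work against adaptive queries. The circuits resemble those of $k$-fold Forrelation [AA18, BS21], but we do not use those lower bounds.

The landscapes are artificial, and the polynomial degrees and constants are large. The two wells do not give the lowest eigenstates of $H$, so our result does not improve the known bounds for ground-state adiabatic algorithms.

**Organization.** Section 2 fixes the setting. Section 3 turns a circuit into a double-well landscape. Section 4 chooses the circuit and proves the separation. Section 5 lists open questions. The longer proofs are in Appendices A and B.

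## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms. The letters $C,c$ denote positive absolute constants.

Fix $d\ge3$, an even integer $q\geq 2$ and $\epsilon\in(0,\frac12)$. Put $n=d-2$ and $N=q^n$, and assume $N\ge N_0$ for a large absolute constant $N_0$. The *sites* are the $N$ points of $\mathcal A=\{\frac12,\frac32,\dots,q-\frac12\}^n$. One site $o$ is fixed, and $(e_b)_{b\in\mathcal A}$ is the standard basis of $\mathbb C^N$. Points of $\mathbb R^d$ are written $(s,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R$.

Our parameters are

$$M=\max\{M_0,\,dq/\epsilon\},\qquad \mu=M^{-C_1},\qquad R=\sqrt{\tfrac32\ln(1/\mu)},\qquad \omega=\mu^{-C_2}.$$

The absolute constants $C_1,C_2,M_0$ are chosen large, in this order. The letter $P$ denotes a bound $M^C$, where $C$ may change from line to line but **does not depend on $C_1,C_2,M_0$**. Thus $e^{CR}\le P$ and $e^{-cM}\le\mu^{10}$. The choice of $C_1$ makes every term $P\mu^{1/4}$ below at most $\epsilon/100$. By "poly" we mean $(dq/\epsilon)^{O(1)}$. An object is *public* if it depends only on $d,q,\epsilon$.

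Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,-1]$, $\sigma(t)+\sigma(-t)=1$ and $\sigma'(0)>0$. Put

$$\varrho(t)=\int_{-\infty}^t\sigma,\qquad \vartheta_r(t)=\sigma(3-2|t|/r).$$

Then $\varrho(t)=t$ for $t\ge1$. The cutoff $\vartheta_r$ equals $1$ on $[-r,r]$ and vanishes outside $(-2r,2r)$. For a site $b$, let

$$\chi_b(x)=\prod_i\vartheta_{1/16}(x_i-b_i),\qquad \tilde\chi_b(x)=\prod_i\vartheta_{1/8}(x_i-b_i),\qquad Q_b(x)=\mu M^2\|x-b\|^2.$$

Note that $Q_b\le1$ on $[0,q]^n$.

### 2.2 Classical preparations

A *local query* returns the value and all derivatives of $f$ at a point. Classical algorithms may be adaptive and randomized, and they know all public data. An algorithm *hits* a set if it queries a point of it. An output counts as a query.

We use one result on random matrices. Let $\|A\|_{(r)}$ be the largest norm of a principal submatrix of $A$ of size at most $r$.

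**Lemma 2.1 ([RV06, Lemma 3.5], rescaled).** *Let $x_1,\dots,x_N\in\mathbb C^{2N}$ have entries of modulus at most $\kappa$, let $\varepsilon_i$ be independent uniform signs, and let $2\le r\le N$. Then*

$$\mathbb E\Big\|\sum_i\varepsilon_ix_ix_i^*\Big\|_{(r)}\le C\kappa\sqrt r\,(\ln N)^2\,\Big\|\sum_ix_ix_i^*\Big\|_{(r)}^{1/2}.$$

### 2.3 Quantum preparations

Quantum algorithms use the evaluation oracle $|z\rangle|t\rangle\mapsto|z\rangle|t+f(z)\rangle$. QTW with parameters $(h,\tau)$ evolves its initial state by (1) for a time uniform in $[0,\tau]$ and measures the position. Its cost is controlled by interaction-picture simulation.

**Lemma 2.2 ([LW18]; see also [LSL23, Appendix B.1]).** *Let $H_0$ be a known Hermitian matrix. Let $H_1$ be a real diagonal matrix given by an oracle, with $\|H_1\|\le b$. Then $e^{-i(H_0+H_1)t}$ can be implemented to error $\epsilon$ with $O\big((1+bt)\log((2+bt)/\epsilon)\big)$ queries, whatever $H_0$ is.*

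The ground state of $-\partial_t^2+k^2t^2$ is $G_k(t)=(k/\pi)^{1/4}e^{-kt^2/2}$, with eigenvalue $k$. Let $\gamma$ be $\vartheta_{1/32}G_M$ normalized in $L^2$, and put $\gamma_b(x)=\prod_i\gamma(x_i-b_i)$. Gaussian tail bounds give

$$\|\gamma-G_M\|+\|(-\partial_t^2+M^2t^2-M)\gamma\|\le e^{-cM}. \tag{2}$$

Note that $\chi_b=1$ on the support of $\gamma_b$.

## 3 Quantum Tunneling Walks Through Phase Masks

In this section the kinetic energy is $-\partial_s^2-\mu\Delta_x-\partial_y^2$. A linear change of variables in Section 4.3 turns it into $-h^2\Delta$.

### 3.1 A one-dimensional example

For large $S$, define

$$v_0(t)=t^2\sigma(R+1-t),\qquad v_c(s)=v_0(S-|s|).$$

This potential has harmonic wells at $\pm S$. It vanishes on the *cavity* $|s|\le S-R-2$. For a suitable length, the cavity couples the two wells while holding very little probability.

**Lemma 3.1.** *Let $1/\mu\le S_*\le P/\mu$. There are $S\in[S_*,S_*+\pi]$, numbers $\alpha,\nu>0$ and a real smooth function $u$ supported in $|s|\le S+2R+2$ such that:*

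*(a) $\mu^{3/2}/P\le\nu\le P\mu^{3/2}$ and $\alpha\le P\mu^{-3/4}\nu$.*

*(b) On the cavity, $u(s)=\operatorname{Re}(\alpha e^{i(s+\varphi)})$ for some real $\varphi$.*

*(c) $\|u-G_1(\cdot+S)\|\le P\mu^{1/4}$ and $\|(-\partial_s^2+v_c-1)u+\nu G_1(\cdot-S)\|\le P\mu^{1/4}\nu$.*

The proof is in Appendix A.1. The function $u(-s)$ has the mirrored properties, and $\nu$ is the tunneling amplitude.

### 3.2 The Talbot gate

Each coordinate of $x$ stores a half-integer $j\in\{\frac12,\dots,q-\frac12\}$ as the packet $\gamma(\cdot-j)$. The potential

$$v_l(t)=\sum_jM^2(t-j)^2\,\vartheta_{1/16}(t-j)$$

holds these packets in place. If it is switched off for time $t_0=q/\pi$, each packet spreads between two walls and re-forms as $q$ copies of equal weight.

**Lemma 3.2.** *There is a $q\times q$ unitary $F_1$, with all entries of modulus $q^{-1/2}$ and $F_1^{2q}=I$, for which the following holds. There are a smooth potential $v_w$, vanishing on $[\mu,q-\mu]$ and with $\|v_w\|_{C^2}\le C\mu^{-4}$, and linear maps $J(\tau)\colon\mathbb C^q\to L^2(\mathbb R)$. The functions $(J(\tau)e_j)(t)$ are smooth in $(\tau,t)$ and vanish for $t\notin[-1,q+1]$, and:*

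*(a) $J(0)e_j=\gamma(\cdot-j)$ and $J(t_0)=J(0)F_1$.*

*(b) $\|J\|\le1+P\mu$ and $\|\partial_\tau J\|+\|\partial_\tau^2J\|\le P$.*

*(c) $\|(-i\partial_\tau-\partial_t^2+v_w)J\|\le P\mu$.*

*(d) $\|(-\partial_t^2+v_w+v_l-M)J(\tau)\|\le P\mu$ if $\tau$ is within $\mu$ of $0$ or $t_0$.*

The proof is in Appendix A.2. Put $F=F_1^{\otimes n}$. Its entries have modulus $N^{-1/2}$, and $F^{-1}=F^{2q-1}$.

### 3.3 Tunneling through a circuit

A *mask* is a diagonal unitary on $\mathbb C^N$. A *circuit* $\mathcal C$ is a product of $L_*\le P$ factors, each equal to $F$ or to a mask. We number the factors in the order in which they act. The number $L_*$ and the positions of the masks are public. For the rest of this section, assume that some site $a$ satisfies

$$\|\mathcal Ce_o-e_a\|\le3e^{-M}. \tag{3}$$

Put $\ell=2t_0/\mu+4$ and apply Lemma 3.1 with $S_*=(L_*+2)\ell$. For $j\in\mathbb Z$, let

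$$s_j=-7-(L_*-j)\ell,\qquad I_j=[s_{j-1},s_j],\qquad \lambda_j(s)=\sigma(s-s_{j-1}-2)-\sigma(s-s_j+2).$$

The intervals $I_1,\dots,I_{L_*}$ lie inside the cavity. The function $\lambda_j$ is supported in the interior of $I_j$ and has integral $2t_0/\mu$.

If factor $j$ is a mask, write it as $e^{-it_0\theta_j}$, where $\theta_j=\operatorname{diag}(\theta_{j,b})$ and $0\le\theta_{j,b}<2\pi/t_0$. With $V_w=\sum_iv_w(x_i)$ and $V_l=\sum_i(v_l(x_i)-M)$, define

$$V=v_c(s)+\mu\Big[nM+V_w+\Big(1-\sum_{j:\,F}\lambda_j(s)\Big)V_l+\sum_{j:\,\text{mask}}\lambda_j(s)\sum_b\theta_{j,b}\chi_b(x)\Big]. \tag{4}$$

Let $K=-\partial_s^2-\mu\Delta_x+V$ and $E=1+\mu nM$. The Gaussians of the two wells are

$$\Gamma_-=G_1(s+S)\prod_iG_M(x_i-o_i),\qquad \Gamma_+=G_1(s-S)\prod_iG_M(x_i-a_i).$$

**Proposition 3.3.** *There are real smooth functions $\phi_\pm$, supported in $\{|s|\le S+2R+2\}\times[-1,q+1]^n$, such that*

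$$\|\phi_\pm-\Gamma_\pm\|\le P\mu^{1/4},\qquad \|(K-E)\phi_\pm+\nu\phi_\mp\|\le P\mu^{1/4}\nu.$$

*For $s\ge-4$ they are given by $\phi_\pm=u(\mp s)\gamma_a(x)$.*

The proof is in Appendix A.3.

### 3.4 The double-well landscape

The potential $V$ has many local minima. We now replace it by a double well with nearly the same dynamics. Put $w=\omega^{-6}$. For $B\ge0$, let

$$\begin{aligned}g_B(s,x)={}&(s+S)^2+Q_o+B\,\sigma(s/w+1)\\&+\sigma(2S-s)\Big\{\sigma(s+3)\,\tilde\chi_a\,(Q_a-Q_o)-\big[4S\varrho(s)+B\,\sigma(s/w-1)\big]\chi_a\Big\}.\end{aligned}\tag{5}$$

This is a quadratic bowl with a cliff of height $B$ at $s=0$. A narrow pit is cut behind the cliff, around $x=a$, and a thin wall separates it from the bowl. Let $g=g_{\omega^2}$, and define

$$Z(s,x)=\vartheta_{2S}(s)\prod_i\vartheta_{2q}(x_i)\cdot(V-g_0),$$

$$f(s,x,y)=g(s,x)+\omega^2y^2+2\omega y^2\,\vartheta_1(y)\,Z(s,x). \tag{6}$$

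The function $Z$ does not involve $\omega$, and $\|Z\|_{C^2}\le\mu^{-C}$ with $C$ independent of $C_2$.

All critical points of $f$ will lie on $y=0$, where $f=g$. In the state $G_\omega(y)$, however, $2\omega y^2$ has mean $1$. Away from the thin wall, the wave function therefore feels the potential $g_0+Z=V$.

The two wells are the boxes

$$W_-=\{|s+S|\le R,\ \|x-o\|_\infty\le\tfrac1{16},\ |y|\le1\},\qquad W_+=W_-+(2S,\,a-o,\,0).$$

**Proposition 3.4.** *The function $f$ is nonnegative and has exactly three critical points, all nondegenerate. They are the minima $(-S,o,0)$ and $(S,a,0)$, with value $0$, and the index-one saddle $(0,a,0)$, with value $H_f\ge\omega^2$. Every path between the minima reaches height $H_f$. Moreover,*

$$f=(s+S)^2+Q_o+\omega^2y^2\ \text{ on }W_-,\qquad f=(s-S)^2+Q_a+\omega^2y^2\ \text{ on }W_+.$$

Let $H=-\partial_s^2-\mu\Delta_x-\partial_y^2+f$ and $\Phi_\pm=\Gamma_\pm\, G_\omega(y)$. The states $\Phi_\pm$ are the ground states of the two quadratic potentials above. In particular, $\Phi_-$ is public.

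**Proposition 3.5.** *We have $\langle\Phi_-,H\Phi_-\rangle\le2\omega$. There are $\Psi_\pm\in C_c^\infty(\mathbb R^d)$, supported in a public box of size poly, such that*

$$\|\Psi_\pm-\Phi_\pm\|\le P\mu^{1/4},\qquad \|(H-E-\omega)\Psi_\pm+\nu\Psi_\mp\|\le P\mu^{1/4}\nu. \tag{7}$$

These two propositions are proved in Appendices A.4 and A.5.

## 4 Comparison with Classical Algorithms

### 4.1 Classical lower bound

We need a random circuit that satisfies (3) and hides $a$. For a sequence of masks $D=(D_1,\dots,D_L)$, write $U_D=FD_L\cdots FD_1$. We call $D$ *uniform* if its $LN$ diagonal entries are independent and uniform on the unit circle. Put

$$\eta=e^{-M},\qquad \Lambda=\ln N,\qquad m=\lceil\Lambda^4\rceil,\qquad L=(2m+1)\lceil64\Lambda^{33}M\rceil\le P.$$

**Lemma 4.1 (Coupling with fixed entries).** *For every unit vector $u\in\mathbb C^N$ there is a set $\mathcal G_u$ of mask sequences, of uniform measure at least $1-\eta^4$, with the following property. Let $v$ be any unit vector with $\operatorname{Re}\langle u,v\rangle\ge0$. Let $X\subset\{1,\dots,L\}\times\mathcal A$ be any set with $|X|\le N$. Then there is a measure-preserving map $D\mapsto D'$ that leaves the entries in $X$ unchanged and satisfies*

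$$\|U_Du-U_{D'}v\|\le\eta^4\qquad\text{for all }D\in\mathcal G_u.$$

The proof is in Appendix B.1. The set $\mathcal G_u$ does not depend on $X$, and this is what lets us handle adaptive queries.

**The hard distribution.** Fix a public sequence $D^0\in\mathcal G_{e_o}$.

1. Independently draw a uniform site $a$, a uniform sequence $D$, and a vector $\xi\in\mathbb C^N$ with density $p(\xi)\propto e^{-\|\xi\|/\eta^2}$. Condition on $\|\xi\|\le\eta$. Put $Y=U_De_a+\xi$ and $\hat Y=Y/\|Y\|$.
2. Choose a sequence $D^1$, as a function of $Y$ alone, with $\|U_{D^0}e_o-U_{D^1}\hat Y\|\le\eta^4$. To obtain it, apply Lemma 4.1 with $u=e_o$, $X=\emptyset$ and $v=\pm\hat Y$, and absorb the sign into the first mask. This defines $D^1$ for every $Y\ne0$.
3. Put $\mathcal C=U_D^{-1}U_{D^1}^{-1}U_{D^0}$, writing each $F^{-1}$ as $F^{2q-1}$.

The circuit has $L_*=(4q+2)L$ factors in a public pattern. Since $\|\hat Y-U_De_a\|\le2\eta$, it always satisfies (3). Let $f$ be its landscape (6).

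We prove the lower bound for queries that reveal much more than local information. A *tile* is a set

$$I_j\times\big(b+[-\tfrac12,\tfrac12]^n\big)\times\mathbb R,$$

where $b\in\mathcal A$ and $I_j$ meets $[-2S-1,2S+1]$. We call $b$ its *column*. There are at most $PN$ tiles, and $f$ is public outside them. A *tile query* returns the entire restriction of $f$ to one tile. Thus a local query can be answered with at most one tile query. Every tile that meets $W_+$ is in column $a$.

**Proposition 4.2 (Classical lower bound).** *On the hard distribution, an algorithm making $T$ tile queries reaches column $a$ with probability at most $(T+\epsilon)/N$.*

The proof is in Appendix B.2.

### 4.2 Quantum upper bound

**Proposition 4.3 (Quantum upper bound).** *For every instance and every $0\le t\le\pi/\nu$,*

$$\big\|e^{-iHt}\Phi_--e^{-i(E+\omega)t}\big(\cos(\nu t)\,\Phi_-+i\sin(\nu t)\,\Phi_+\big)\big\|\le\epsilon/100. \tag{8}$$

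*With poly queries one can simulate this evolution so that the measured position lies in $W_+$ with probability at least $\sin^2(\nu t)-\epsilon/2$.*

The proof is in Appendix B.3.

### 4.3 The separation and its optimality

We can now state Theorem 1.1 in full.

**Theorem 4.4.** *There is an absolute constant $N_0$ with the following property. Let $d\ge3$, let $q\ge 2$ be even with $N=q^{d-2}\ge N_0$, and let $\epsilon\in(0,\frac12)$. Then there are public numbers $h,\nu>0$, a public positive definite quadratic form $f_0$, a public box $W_-$ centered at $0$, and a distribution over smooth functions $f\colon\mathbb R^d\to[0,\infty)$, such that:*

1. ***Landscape.** Each $f$ has exactly three critical points, all nondegenerate: global minima $0$ and $z_+$, and a saddle of height $H_f$. The point $z_+$ is uniform over $N$ public points of the unit ball. We have $\|\nabla^2f\|\le1$ everywhere, and $f(z)=f(z_++z)=f_0(z)$ for $z\in W_-$. The numbers $h,\nu$, the eigenvalues of $f_0$ and the side lengths of $W_-$ are at least $(dq/\epsilon)^{-O(1)}$.*

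2. ***Quantum.** The Gaussian ground state $\Phi_-$ of $-h^2\Delta+f_0$ has energy $\langle\Phi_-,H\Phi_-\rangle\le\epsilon H_f$. On every instance, QTW from $\Phi_-$ with $\tau=\pi/\nu$ hits $W_+=z_++W_-$ with probability at least $\frac12-\epsilon$. Measuring at the fixed time $\pi/(2\nu)$ succeeds with probability at least $1-\epsilon$. Either procedure uses $(dq/\epsilon)^{O(1)}$ queries.*

3. ***Classical.** Any algorithm making $T$ local queries, or even $T$ tile queries, hits $W_+$ with probability at most $(T+\epsilon)/N$.*

*Proof.* Use the coordinates $z=(s+S,\,(x-o)/\sqrt\mu,\,y)/b_1$, where the public number $b_1=\mathrm{poly}$ puts all possible minima in the unit ball. The kinetic energy becomes $-b_1^{-2}\Delta_z$. By (5) and (6), the Hessian of $f$ in these coordinates is bounded by a public $b_2=\mathrm{poly}$.

Divide $H$, $f$ and $\nu$ by $b_2$. This gives (1) with $h=1/(b_1\sqrt{b_2})$. Part 1 follows from Proposition 3.4. Part 2 follows from Propositions 3.5 and 4.3, since $2\omega\le\epsilon\omega^2$ and $\sin^2$ has mean $\frac12$ on $[0,\pi]$. Part 3 is Proposition 4.2. ∎

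Taking $q\in\{d,d+1\}$ and $\epsilon=0.01$ gives Theorem 1.1. The unit ball has an $r$-net of size at most $(3/r)^d$ for $r\le1$. Hence no family with wells of radius $1/\mathrm{poly}(d)$ can require more than $d^{O(d)}$ classical queries. For fixed $d$ and $\epsilon$, the theorem gives $q^{O(1)}$ quantum queries against $\Omega(q^{d-2})$ classical ones, with a quantum exponent independent of $d$.

**Corollary 4.5 (Global minimization).** *With the same parameters, there are $\delta\ge(dq/\epsilon)^{-O(1)}$ and a distribution over smooth functions with $\|\nabla^2f\|\le1$, three critical points and a unique global minimizer, such that:*

- *Evolving the public Gaussian by (1), measuring, and taking one Newton step finds the minimizer with probability at least $1-\epsilon$, using $(dq/\epsilon)^{O(1)}$ queries.*
- *A classical algorithm making $T$ local queries hits $\{f<\min f+\delta\}$ with probability at most $(T+\epsilon)/N$.*

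*Proof.* Before rescaling, subtract $\delta\,\sigma(2S-s)\,\sigma(s/w-1)\chi_a(x)$ from (6), with $\delta=\epsilon\nu/100$. Appendix A.4 shows that the critical points are unchanged. The minimum is now $-\delta$, and $f\ge0$ outside column $a$. The proof of Proposition 4.2 applies unchanged and gives the classical bound.

The evolution up to time $\pi/(2\nu)$ changes by at most $\epsilon/50$ in norm, so it still ends in $W_+$ with probability at least $1-\epsilon$. There $f$ is quadratic with a public Hessian. Its gradient is obtained from $O(d)$ values, and one Newton step is exact. Finally, rescale as above. ∎

**Remark (the initial state).** Preparing $\Phi_-$ takes no queries, and samples from it are useless to a classical algorithm. It is also within $P\mu^{3/4}$ of the Dirichlet ground state of $H$ in $W_-$, so it is a local ground state in that sense too. Indeed, the Dirichlet problem separates into oscillators. In each variable, a truncated Gaussian shows that the Dirichlet energy is at most $1+P\mu^{3/2}$ times the oscillator's ground energy, while the oscillator's gap is twice that energy.

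## 5 Discussion

A time-independent Schrödinger evolution from a public Gaussian can solve a double-well problem on which classical algorithms do no better than guessing. Some questions remain.

- How large is the separation if $\Phi_\pm$ must approximately span the lowest two eigenstates of $H$? Our cavity supports states of lower energy.
- Our wells have polynomially large condition number. Does the theorem hold for isotropic wells?
- Does a similar focusing effect occur in a landscape that arises in practice?

## References

- [AA18] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47 (2018).
- [AW02] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48 (2002).
- [BK96] M. V. Berry, S. Klein. Integer, fractional and fractal Talbot effects. *J. Mod. Opt.* 43 (1996).
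- [BS21] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
- [C09] A. M. Childs. Universal computation by quantum walk. arXiv:0806.1972.
- [F85] R. P. Feynman. Quantum mechanical computers. *Optics News* 11 (1985).
- [FMMW15] O. Jiménez Farías, F. de Melo, P. Milman, S. P. Walborn. Quantum information processing by weaving quantum Talbot carpets. arXiv:1412.2710.
- [GHV21] A. Gilyén, M. B. Hastings, U. Vazirani. (Sub)Exponential advantage of adiabatic quantum computation with no sign problem. STOC 2021.
- [H+25] D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.
- [LQSYZ23] C. Lu, M. Qin, F. Song, P. Yao, M. Zhao. Quantum pseudorandom scramblers. arXiv:2309.08941.
- [LSL23] Y. Liu, W. J. Su, T. Li. On quantum speedups for nonconvex optimization via quantum tunneling walks. *Quantum* 7 (2023); arXiv:2209.14501.
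- [LW18] G. H. Low, N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.
- [LWWZ25] J. Leng, K. Wu, X. Wu, Y. Zheng. (Sub)Exponential quantum speedup for optimization. arXiv:2504.14841.
- [LZW23] J. Leng, Y. Zheng, X. Wu. A quantum-classical performance separation in nonconvex optimization. arXiv:2311.00811.
- [PS17] N. S. Pillai, A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* 27 (2017).
- [RV06] M. Rudelson, R. Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. CISS 2006; arXiv:math/0602559.
- [S83] B. Simon. Some quantum operators with discrete spectrum but classically continuous spectrum. *Ann. Phys.* 146 (1983).
- [S+26] J. Shen et al. From quantum tunneling to classical optimization through instantons. arXiv:2610.06797.
- [Y+26] X.-J. Yuan et al. Non-convex optimization via quantum tunneling search on a photonic chip. arXiv:2611.16791.
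- [Z26] Y. Zheng. Vanilla adiabatic quantum optimization can have subexponential advantage. arXiv:2611.24035.
- [ZLLW24] Y. Zheng, J. Leng, Y. Liu, X. Wu. On the computational complexity of Schrödinger operators. arXiv:2411.05120.

## Appendix A. Technical Details for the Landscape

### A.1 Proof of Lemma 3.1

Let $u_1,u_2$ be the solutions of $-u''+v_0u=u$ that are given for $t\le R$ by

$$u_1=G_1,\qquad u_2(t)=G_1(t)\int_0^tG_1^{-2}.$$

Their Wronskian is $u_1u_2'-u_1'u_2=1$. Since $e^{-R^2/2}=\mu^{3/4}$, we have $|u_1|+|u_1'|\le P\mu^{3/4}$ at $R$, and $|u_2|+|u_2'|\le P\mu^{-3/4}$ on $[-R,R]$.

On $[R,R+2]$ we have $|v_0-1|\le(R+2)^2$. By Grönwall's inequality, $(R+2)|u_i|+|u_i'|$ grows there by a factor at most $e^{2(R+2)}\le P$. Hence, for $t\ge R+2$,

$$u_1=\alpha\cos(t-\varphi_1),\qquad u_2=\beta\cos(t-\varphi_2),\qquad 0<\alpha\le P\mu^{3/4},\quad 0<\beta\le P\mu^{-3/4}.$$

The Wronskian gives $\alpha\beta\ge1$. Put $\nu=\alpha/\beta$. Then $\beta^{-2}\le\nu\le\alpha^2$ and $\alpha=\beta\nu$, which proves (a).

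Choose $S\in[S_*,S_*+\pi]$ with $2S\equiv\varphi_1+\varphi_2\pmod{2\pi}$. Then $u_1(s+S)=\nu u_2(S-s)$ throughout the cavity.

Let $\rho$ be the multiple of $G_1(t)\sigma(R-1-|t|)$ with $\int G_1\rho=1$. It is even and supported in $[-R,R]$, and $\|\rho-G_1\|\le P\mu^{3/4}$. Define

$$u_3(t)=u_2(t)\int_{-\infty}^tu_1\rho-u_1(t)\int_{-\infty}^tu_2\rho.$$

Differentiating gives $(-\partial_t^2+v_0-1)u_3=-\rho$. We have $u_3=0$ for $t\le-R$. Since $u_2\rho$ is odd, $u_3=u_2$ for $t\ge R$. Also $|u_3|\le P\mu^{-3/4}$ everywhere. Set

$$u(s)=\begin{cases}\sigma(s+S+2R+1)\,u_1(s+S),&s\le0,\\ \nu\,u_3(S-s),&s\ge0.\end{cases}$$

The two formulas agree on the cavity, so $u$ is smooth and (b) holds.

For $s\le-S+R$, the function $u$ differs from $G_1(\cdot+S)$ only by the cutoff. The cutoff acts where the Gaussian is at most $e^{-2R^2}=\mu^3$. For $s\ge-S+R$ we have $|u|\le P\mu^{3/4}$, on a support of length at most $P/\mu$. This gives the first bound in (c). Finally, $(-\partial_s^2+v_c-1)u$ equals $-\nu\rho(S-s)$ plus a cutoff term of norm at most $P\mu^3$. This gives the second bound. ∎

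### A.2 Proof of Lemma 3.2

*The gate.* Let $\tilde\gamma_j$ be the odd $2q$-periodic extension of $\gamma(\cdot-j)$ from $[0,q]$. The free evolution $e^{it_0\partial^2}$ multiplies the Fourier mode $e^{i\pi kt/q}$ by $e^{-i\pi k^2/q}$. Since $q$ is even, this multiplier has period $q$ in $k$. Therefore

$$e^{it_0\partial^2}\phi=\sum_{r=0}^{q-1}c_r\,\phi(\cdot-2r),\qquad c_r=\frac1q\sum_{k\bmod q}e^{-i\pi(k^2-2kr)/q}=e^{i\pi r^2/q}c_0.$$

Parseval's identity gives $|c_r|=q^{-1/2}$. Since $2j$ is odd, the points $\pm j+2r$ cover each half-integer modulo $2q$ exactly once. The evolution preserves oddness, so

$$e^{it_0\partial^2}\tilde\gamma_j=\sum_{j'}(F_1)_{j'j}\,\tilde\gamma_{j'},\qquad |(F_1)_{j'j}|=q^{-1/2}.$$

The matrix $F_1$ is unitary because the evolution is. The $2q$-th power of the multiplier is $1$, so $F_1^{2q}=I$.

*The walls.* Fix a smooth $\zeta>0$ with $\zeta(t)=t$ for $t\ge1$, $\zeta(t)=e^{t-1}$ for $t\le0$, and $\zeta\le1$ on $[0,1]$. For $t\le q/2$, put

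$$v_w(t)=\mu^{-2}(\zeta''/\zeta)(t/\mu),\qquad \kappa(t)=\mu\,\zeta(t/\mu)\,\sigma(4t+3).$$

Extend these by $v_w(q-t)=v_w(t)$ and $\kappa(q-t)=q-\kappa(t)$. Define

$$J(\tau)e_j=(e^{i\tau\partial^2}\tilde\gamma_j)\circ\kappa.$$

The map $\kappa$ is the identity on $[\mu,q-\mu]$ and sends the rest of the line to within $\mu$ of $0$ or $q$. This gives (a). Outside $[-1,q+1]$ it equals $0$ or $q$, where odd $2q$-periodic functions vanish. This gives the support claim.

*The estimates.* Let $\phi=e^{i\tau\partial^2}\sum_jz_j\tilde\gamma_j$ with $\|z\|=1$. Free evolution preserves Sobolev norms, so $\|\phi\|_{L^2[0,q]}=1$ and $\|\phi\|_{C^4}\le P$. Outside $[\mu,q-\mu]$ we have $|\phi\circ\kappa|\le P\mu$. Together with $\partial_\tau\phi=i\phi''$, this proves (b).

Next,

$$(-i\partial_\tau-\partial_t^2+v_w)(\phi\circ\kappa)=(1-\kappa'^2)\phi''(\kappa)+v_w\big(\phi(\kappa)-\kappa\phi'(\kappa)\big)+(v_w\kappa-\kappa'')\phi'(\kappa).$$

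This vanishes on $[\mu,q-\mu]$. On $[-1,\mu]$ we have

$$0\le\kappa\le\mu,\qquad|\kappa'|\le C,\qquad|v_w|\le C\mu^{-2},\qquad|v_w\kappa-\kappa''|\le Ce^{-1/(2\mu)}.$$

Oddness of $\phi$ gives $|\phi''(\kappa)|\le P\kappa$ and $|\phi(\kappa)-\kappa\phi'(\kappa)|\le P\kappa^3$. So each of the three terms is at most $P\mu$. The other wall is treated by reflection. This proves (c).

By (c), the operator in (d) is within $P\mu$ of $i\partial_\tau J+(v_l-M)J$. The latter is $P$-Lipschitz in $\tau$ by (b). At $\tau=0$ and $\tau=t_0$ it has norm at most $e^{-cM}$ by (2). This proves (d). ∎

### A.3 Proof of Proposition 3.3

Let $z_0=e_o$, and let $z_j$ be the result of applying the first $j$ factors of $\mathcal C$ to it. Put $\tau_j(s)=\frac\mu2\int_{-\infty}^s\lambda_j$, which increases from $0$ to $t_0$ across $I_j$. Define

$$\psi(s,\cdot)=\begin{cases}\gamma_o,&s\le s_0,\\ J(\tau_j(s))^{\otimes n}z_{j-1},&s\in I_j,\ \text{factor }j\text{ is }F,\\ J(0)^{\otimes n}e^{-i\tau_j(s)\theta_j}z_{j-1},&s\in I_j,\ \text{factor }j\text{ is a mask},\\ J(0)^{\otimes n}\big[z_{L_*}+\sigma(s+5)(e_a-z_{L_*})\big],&s\ge-7.\end{cases}$$

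By Lemma 3.2(a), $\psi$ is smooth. It equals $\gamma_a$ for $s\ge-4$. Since $\|J\|^n\le2$, we have $\|\psi(s,\cdot)\|\le2$. For the same reason, the remaining bounds of Lemma 3.2 pass to the tensor power with a loss of at most $2n^2$.

In the cavity, $(K-E)(e^{is}\psi)=e^{is}r$, where

$$r=-\psi_{ss}-2i\psi_s+(-\mu\Delta_x+V-\mu nM)\psi.$$

If factor $j$ is $F$, then on $I_j$

$$r=-\psi_{ss}+\mu\lambda_j(-i\partial_\tau-\Delta_x+V_w)\psi+\mu(1-\lambda_j)(-\Delta_x+V_w+V_l)\psi.$$

Where $\lambda_j<1$, the value $\tau_j$ is within $\mu$ of $0$ or $t_0$. By Lemma 3.2(c) and (d), the last two terms therefore have norm at most $P\mu^2$.

If factor $j$ is a mask, then $-2i\psi_s$ cancels the mask term of (4) exactly. What remains is $-\psi_{ss}+\mu(-\Delta_x+V_l)\psi$, and the second term has norm at most $\mu^2$ by (2).

In both cases $\|\psi_{ss}\|\le P(\mu^2+\mu|\lambda_j'|)$. On $[-7,-3]$, equations (2) and (3) give $\|r\|\le\mu^2$. Hence

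$$\int_{s_0}^{-3}\|r(s,\cdot)\|^2\,ds\le P(\mu^4S+\mu^2L_*)\le P\mu^2. \tag{9}$$

Define $\phi_-=\operatorname{Re}(\alpha e^{i(s+\varphi)}\psi)$ for $s\in[s_0,-3]$, and $\phi_-=u(s)\psi$ elsewhere. The two formulas agree near the endpoints, where $\psi$ is real and independent of $s$. The interval $[s_0,-3]$ carries norm at most $2\alpha\sqrt S\le P\mu^{1/4}$. So Lemma 3.1(c) and (2) give $\|\phi_--\Gamma_-\|\le P\mu^{1/4}$.

We now compare $(K-E)\phi_-$ with $[(-\partial_s^2+v_c-1)u]\,\psi$.

- On $[s_0,-3]$ the latter vanishes. Since $K$ has real coefficients, (9) bounds the former in norm by $\alpha P\mu\le P\mu^{1/4}\nu$.
- Elsewhere the difference is $\mu u(-\Delta_x+V_l)\psi$, which has norm at most $\mu^2\le P\mu^{1/4}\nu$ by (2).

By Lemma 3.1(c), $(K-E)\phi_-$ is therefore within $P\mu^{1/4}\nu$ of $-\nu G_1(s-S)\psi$, and hence of $-\nu\Gamma_+$.

Construct $\phi_+$ in the same way from the same $\psi$ and from $u(-s)$, which equals $\operatorname{Re}(\alpha e^{i(s-\varphi)})$ on the cavity. The same estimates hold with the wells exchanged. Replacing $\nu\Gamma_\mp$ by $\nu\phi_\mp$ costs another $P\mu^{1/4}\nu$. ∎

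### A.4 Proof of Proposition 3.4

On $W_-$, substitution gives $V=g_0=g=(s+S)^2+Q_o$. On $W_+$ it gives $V=g_0=g=(s-S)^2+Q_a$. So $Z=0$ on both wells, and $f$ has the stated form there.

For large $C_2$ we have $y\,\partial_yf\ge(2\omega^2-C\omega\|Z\|_\infty)y^2\ge\omega^2y^2$. Hence $f\ge g+\omega^2y^2/2$, and every critical point has $y=0$. There the Hessian is the direct sum of $\nabla^2g$ and a positive number. It remains to study $g$, with $B=\omega^2$.

- For $s\le-4$, we have $g=(s+S)^2+Q_o$. The only critical point is $(-S,o)$.
- For $-4\le s\le-2$, we have $\partial_sg\ge2(S-4)-C>0$.
- For $s\ge2S-1$, the expression in braces in (5) is at most $1$. Hence $\partial_sg\ge2(s+S)-4S-C>0$.
- For $-2\le s\le2S-1$ and $\chi_a(x)=0$, we have $\partial_sg\ge2(s+S)>0$.

In the remaining region, $-2\le s\le2S-1$ and $\chi_a(x)>0$. There $\tilde\chi_a=1$ and $(x-a)\cdot\nabla\chi_a\le0$, so $(x-a)\cdot\nabla_xg\ge2Q_a$. A critical point must therefore have $x=a$. Near $x=a$ we have $g=\bar g(s)+Q_a(x)$, where

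$$\bar g'(s)=2s-4S\big(\sigma(s)-\tfrac12\big)+\frac Bw\big[\sigma'(s/w+1)-\sigma'(s/w-1)\big].$$

This expression is odd in $s$. On $(0,1]$ it is negative, because $\sigma(s)-\frac12\ge cs$ and $S$ is large. For $s\ge1$ it equals $2(s-S)$. Its zeros in $[-2,2S-1]$ are thus $0$ and $S$, with $\bar g''(0)=2-4S\sigma'(0)<0$ and $\bar g''(S)=2$.

The saddle value is $H_f=S^2-4S\varrho(0)+B\ge\omega^2$. Since $g\to\infty$ at infinity, its minimum is a critical value, so $g\ge0$. Formula (5) gives $g(0,x)\ge H_f$ for all $x$, and every path between the minima crosses $s=0$.

Finally, consider the modification in Corollary 4.5. It increases the coefficient of $-\chi_a$ in (5), and it adds to $\bar g'$ a nonpositive term that is supported in $[0,2w]$ and flat at $0$. All the derivative inequalities above remain true, so the critical points are unchanged. ∎

### A.5 Proof of Proposition 3.5

Let $H_y=-\partial_y^2+\omega^2y^2$ and $\tilde G=(2\omega y^2-1)G_\omega$. Then $H_yG_\omega=\omega G_\omega$ and $H_y\tilde G=5\omega\tilde G$. The norms of $\tilde G$ and $(2\omega y^2-1)\tilde G$ are absolute constants. Define

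$$\Psi_\pm=\vartheta_{1/2}(y)\Big[\phi_\pm G_\omega-\frac1{4\omega}Z\phi_\pm\tilde G\Big].$$

The first bound in (7) follows from Proposition 3.3 for large $C_2$.

On the supports of $\Psi_\pm$ we have $g_0+Z=V$ and $\vartheta_1(y)=1$. So there

$$H=K+H_y+(2\omega y^2-1)Z+(g-g_0).$$

Apply this operator to $\Psi_\pm$. The two terms $\pm Z\phi_\pm\tilde G$ cancel. Up to a cutoff error of norm at most $e^{-c\omega}$,

$$\begin{aligned}(H-E-\omega)\Psi_\pm={}&[(K-E)\phi_\pm]\,G_\omega+(g-g_0)\Psi_\pm\\&-\frac1{4\omega}\Big[(K-E)(Z\phi_\pm)\,\tilde G+Z^2\phi_\pm\,(2\omega y^2-1)\tilde G\Big].\end{aligned}$$

On the support of $\phi_\pm$ we have $|V|\le\mu^{-C}$, so

$$\|\partial_s\phi_\pm\|^2+\mu\|\nabla_x\phi_\pm\|^2=\langle\phi_\pm,(K-V)\phi_\pm\rangle\le\mu^{-C}.$$

By the product rule and $\|Z\|_{C^2}\le\mu^{-C}$, the second line has norm at most $\mu^{-C}/\omega$, with $C$ independent of $C_2$.

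For $s\ge-4$ we have $\chi_a=1$ on the support of $\phi_\pm$. On that support, $g-g_0$ therefore vanishes unless $|s|\le2w$, and it is at most $\omega^2$. Since $|u|\le\alpha\le1$ there,

$$\|(g-g_0)\Psi_\pm\|\le C\omega^2\sqrt w=C/\omega.$$

For large $C_2$, all these errors are below $\mu^{1/4}\nu$. Proposition 3.3 now gives the second bound in (7).

It remains to bound the energy. The quadratic potential of $W_-$ and the kinetic energy together contribute $E+\omega$. The terms $g_0-(s+S)^2-Q_o$ and $2\omega y^2\vartheta_1Z$ contribute at most $\mu^{-C}$. The term $g-g_0$ is supported in $s\ge-1$ and contributes at most $\omega^2e^{-(S-1)^2}\le1$. The total is at most $2\omega$. ∎

## Appendix B. Technical Details for the Comparison

### B.1 Proof of Lemma 4.1

For unit vectors $u,v\in\mathbb C^N$ and a set $X$ of sites, define the *gain*

$$\Pi_X(u,v)=2\sum_{b\notin X}\big(|u_bv_b|-\operatorname{Re}\bar u_bv_b\big).$$

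The *aligning mask* $A$ rotates $v_b$ to the phase of $u_b$ whenever $b\notin X$ and $u_bv_b\ne0$, and equals $1$ at all other sites. It satisfies

$$\|u-Av\|^2=\|u-v\|^2-\Pi_X(u,v). \tag{10}$$

We first show that a short random block offers a substantial gain at some step, for every $v$ and every choice of small sets. Put $k=\lceil N/\Lambda^{32}\rceil$.

**Lemma B.1.** *Fix a unit vector $u$. Let $D_1,\dots,D_{2m}$ be uniform, and put $U_j=FD_j\cdots FD_1$. With probability at least $9/10$ the following holds. For every unit vector $v$ with $\operatorname{Re}\langle u,v\rangle\ge0$ and all sets $X_1,\dots,X_m$ of at most $k$ sites, some $i\le m$ satisfies*

$$\Pi_{X_i}(U_{2i}u,U_{2i}v)\ge\Lambda^{-33}\|u-v\|^2.$$

*Proof.* We establish three events, each of probability $1-o(1)$ as $N\to\infty$, uniformly in $u$.

*Step 1: flatness.* For a fixed unit vector $z$, apply Hoeffding's inequality to the real and imaginary parts of $(FD_jz)_b$. This gives

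$$\Pr\big[\|FD_jz\|_\infty>\Lambda/\sqrt N\big]\le4Ne^{-\Lambda^2/4}. \tag{11}$$

By a union bound, with probability $1-o(1)$, all entries of the vectors $U_ju$ and of the matrices $U_jU_{j'}^*$, for $1\le j'<j\le2m$, have modulus at most $\Lambda/\sqrt N$.

*Step 2: no vector stays on small sets.* Let $i>i'$, and write $U_{2i}U_{2i'}^*=FD_{2i}U'$. Condition on a value of $U'$ whose entries are at most $\Lambda/\sqrt N$. This matrix is independent of $D_{2i}$. Consider the vectors

$$x_b=(Fe_b,\ U'^*D_{2i}^*e_b)\in\mathbb C^{2N}.$$

They satisfy $\|\sum_bx_bx_b^*\|=2$. The upper right block of $\sum_b\varepsilon_bx_bx_b^*$ is $F\operatorname{diag}(\varepsilon)D_{2i}U'$, which has the same law as $FD_{2i}U'$. By Lemma 2.1 with $r=4k$, the largest norm of a $2k\times2k$ submatrix of $FD_{2i}U'$ has expectation at most

$$C\Lambda^3\sqrt{k/N}\le C\Lambda^{-13}.$$

By Markov's inequality and a union bound over the pairs $(i,i')$, all these norms are at most $1/m$, except with probability $Cm^3\Lambda^{-13}+o(1)=o(1)$.

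On this event, for all sets $X_i'$ of at most $2k$ sites and all $z\in\mathbb C^N$,

$$\sum_{i=1}^m\|1_{X_i'}U_{2i}z\|^2\le2\|z\|^2. \tag{12}$$

Indeed, multiply the map $z\mapsto(1_{X_i'}U_{2i}z)_i$ on the right by its adjoint. The result has diagonal blocks of norm at most $1$ and off-diagonal blocks of norm at most $1/m$.

*Step 3: differences show up in the phases.* On the real vector space $\{z:\operatorname{Re}\langle u,z\rangle=0\}$, of dimension $2N-1$, consider the quadratic forms

$$\mathcal Q_i(z)=N\sum_b\Big(\operatorname{Im}\overline{(U_{2i}u)_b}\,(U_{2i}z)_b\Big)^2.$$

Put $u'=U_{2i-1}u$ and $z'=U_{2i-1}z$. Each imaginary part equals $N^{-1}\theta^*\Sigma\theta$, where $\theta$ is a row of $\sqrt NFD_{2i}$ and $\Sigma$ is the Hermitian matrix

$$\Sigma_{cc'}=\frac{\bar u'_cz'_{c'}-\bar z'_cu'_{c'}}{2\sqrt{-1}}.$$

The entries of $\theta$ are independent uniform phases. Averaging over $D_{2i}$ therefore gives

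$$\mathbb E_{D_{2i}}\mathcal Q_i(z)=(\operatorname{tr}\Sigma)^2+\sum_{c\ne c'}|\Sigma_{cc'}|^2\ge\big(\tfrac12-\|u'\|_\infty^2\big)\|z\|^2.$$

Here we used $\sum_c|\Sigma_{cc}|^2\le\|u'\|_\infty^2\|z\|^2$. We also used $\sum_{c,c'}|\Sigma_{cc'}|^2=\frac12\big(\|z\|^2-\operatorname{Re}(\langle u,z\rangle^2)\big)\ge\frac12\|z\|^2$, which holds because $\langle u,z\rangle$ is purely imaginary.

Let $\tilde{\mathcal Q}_i=\mathcal Q_i$ if $\|U_{2i}u\|_\infty\le\Lambda/\sqrt N$, and $\tilde{\mathcal Q}_i=0$ otherwise. As symmetric matrices, $0\preceq\tilde{\mathcal Q}_i\preceq\Lambda^2I$ and $\mathcal Q_i\preceq NI$. Write $\mathbb E_i$ for expectation conditioned on $D_1,\dots,D_{2i-2}$. Applying (11) at steps $2i-1$ and $2i$ gives $\mathbb E_i\tilde{\mathcal Q}_i\succeq I/3$. Since $e^{-t}\le1-t/2$ on $[0,1]$,

$$\mathbb E_i\,e^{-\tilde{\mathcal Q}_i/\Lambda^2}\preceq\Big(1-\frac1{6\Lambda^2}\Big)I.$$

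As in [AW02], repeated use of the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives

$$\mathbb E\operatorname{tr}\exp\Big(-\Lambda^{-2}\sum_i\tilde{\mathcal Q}_i\Big)\le2Ne^{-m/(6\Lambda^2)}.$$

By Markov's inequality, except with probability $2Ne^{-m/(12\Lambda^2)}=o(1)$,

$$\sum_i\mathcal Q_i(z)\ge\frac m{12}\|z\|^2\qquad\text{whenever }\operatorname{Re}\langle u,z\rangle=0. \tag{13}$$

*Conclusion.* Assume the three events, and take any admissible $v$ and $X_1,\dots,X_m$. Put $t=\operatorname{Re}\langle u,v\rangle\in[0,1]$ and $z=v-tu$. Then $\operatorname{Re}\langle u,z\rangle=0$ and

$$\|z\|^2=1-t^2\ge1-t=\tfrac12\|u-v\|^2.$$

Fix $i$. Write $\Pi_i$ for the gain in the statement, and $\zeta_b=\overline{(U_{2i}u)_b}(U_{2i}v)_b$. Replacing $v$ by $z$ does not change $\operatorname{Im}\zeta_b$. We have $(\operatorname{Im}\zeta_b)^2\le2(|\zeta_b|-\operatorname{Re}\zeta_b)|\zeta_b|$ and $\sum_b|\zeta_b|\le1$. So the Cauchy–Schwarz inequality gives

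$$\sum_{b\notin X_i}|\operatorname{Im}\zeta_b|\le\sqrt{\Pi_i}.$$

Form $X_i'$ by adding to $X_i$ the $k$ other sites with the largest $|\operatorname{Im}\zeta_b|$. Every remaining term is at most $\sqrt{\Pi_i}/k$, so $\sum_{b\notin X_i'}(\operatorname{Im}\zeta_b)^2\le\Pi_i/k$. Using flatness on $X_i'$,

$$\mathcal Q_i(z)\le\frac Nk\,\Pi_i+\Lambda^2\|1_{X_i'}U_{2i}z\|^2.$$

Sum over $i$ and apply (12) and (13):

$$\frac m{12}\|z\|^2\le\frac Nk\sum_i\Pi_i+2\Lambda^2\|z\|^2.$$

For large $N$ we have $2\Lambda^2\le m/24$. Hence $\max_i\Pi_i\ge\frac k{24N}\|z\|^2\ge\Lambda^{-33}\|u-v\|^2$. ∎

*Proof of Lemma 4.1.* Split the $L$ layers into $r=\lceil64\Lambda^{33}M\rceil$ blocks of length $2m+1$. Put $u^0=u$ and $u^j=FD_ju^{j-1}$. Call a block *good* if its first $2m$ masks satisfy the conclusion of Lemma B.1 for the vector $u^j$ that enters it.

Conditioned on all earlier masks, each block is good with probability at least $9/10$. Let $\mathcal G_u$ be the event that at least half the blocks are good. Its complement has probability at most $2^r10^{-r/2}\le e^{-r/3}\le\eta^4$.

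Now take $v$ and $X$, and let $X^j=\{b:(j,b)\in X\}$. Starting from $v^0=v$, define

$$D_j'=D_jA_j,\qquad v^j=FD_j'v^{j-1}.$$

Here $A_j$ is the aligning mask for $(u^{j-1},v^{j-1},X^j)$ if

$$\Pi_{X^j}(u^{j-1},v^{j-1})\ge\Lambda^{-33}\|u^{j-1}-v^{j-1}\|^2, \tag{14}$$

and $A_j=I$ otherwise.

The mask $A_j$ depends only on $D_1,\dots,D_{j-1}$. Conditioned on these, $D_j'$ is uniform. So $D\mapsto D'$ preserves the uniform measure. It also leaves the entries in $X$ unchanged.

By (10), $\|u^j-v^j\|$ never increases, so $\operatorname{Re}\langle u^j,v^j\rangle\ge0$ throughout. Whenever (14) holds, the squared distance is multiplied by at most $1-\Lambda^{-33}$.

At most $N/k\le r/4$ blocks contain a layer with $|X^j|>k$. In every other good block, (14) holds at least once. Otherwise both vectors would pass through identical masks in that block, and Lemma B.1 would force (14) at one of its layers $3,5,\dots,2m+1$. On $\mathcal G_u$ there are at least $r/4$ such blocks. Therefore

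$$\|u^L-v^L\|^2\le2e^{-\Lambda^{-33}r/4}\le2\eta^{16}\le\eta^8.\qquad∎$$

### B.2 Proof of Proposition 4.2

We may assume that $T\le N$ and that the algorithm is deterministic. Give it $Y$ for free. This determines every mask of $\mathcal C$ except those coming from $D$.

By (4)–(6), the restriction of $f$ to a tile in column $b$ is determined by $Y$, at most one entry of $D$, and whether $b=a$. For any pair $(Y,D)$ with $Y\ne0$, define the *blind run* by answering each query as though $b\ne a$. Stop the run if the algorithm is undefined on these answers.

Let $\mathcal L(Y,D)$ be the set of columns that the blind run queries, and $X(Y,D)$ the set of entries of $D$ that it reads. Both have size at most $T$. The real run agrees with the blind run until it first queries column $a$. So it succeeds exactly when $a\in\mathcal L(Y,D)$.

For now, drop the conditioning on $\|\xi\|\le\eta$. Let $\Pr_a$ be the law of $(Y,D)$ when the target is $a$. Fix $a$, and for each set $X$ of at most $T$ entries define

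$$\iota_X(Y,D)=\mathbf 1\big[X(Y,D)=X\ \text{ and }\ a\in\mathcal L(Y,D)\big].$$

This function depends on $D$ only through the entries in $X$, because changing unread entries does not change a run.

For each $X$, let $D\mapsto D'$ be the map of Lemma 4.1 for $u=e_a$ and $v=e_o$. Then $\iota_X(Y,D)=\iota_X(Y,D')$. A shift of length at most $\eta^4$ changes the density $p$ by a factor at most $e^{\eta^2}$. Hence

$$\begin{aligned}\Pr\nolimits_a[a\in\mathcal L]&\le\eta^4+\sum_X\mathbb E_D\Big[\mathbf 1_{\mathcal G_{e_a}}(D)\int\iota_X(Y,D)\,p(Y-U_De_a)\,dY\Big]\\&\le\eta^4+e^{\eta^2}\sum_X\mathbb E_D\int\iota_X(Y,D')\,p(Y-U_{D'}e_o)\,dY\\&=\eta^4+e^{\eta^2}\Pr\nolimits_o[a\in\mathcal L].\end{aligned}$$

The last step uses that $D'$ is uniform for each $X$.

Since $\sum_a\Pr_o[a\in\mathcal L]\le T$, the average over $a$ is at most $\eta^4+e^{\eta^2}T/N$. We have $\mathbb E\|\xi\|=2N\eta^2$, so the event $\|\xi\|\le\eta$ has probability at least $1-2N\eta$. After conditioning on it, the success probability is at most

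$$\frac{\eta^4+e^{\eta^2}T/N}{1-2N\eta}\le\frac TN+5N\eta\le\frac{T+\epsilon}N.$$

Here we used $N^2\le e^{dq}\le e^{M/2}$ and $5e^{-M/2}\le1/M\le\epsilon$. ∎

### B.3 Proof of Proposition 4.3

Let

$$\Psi(t)=e^{-i(E+\omega)t}\big(\cos(\nu t)\,\Psi_-+i\sin(\nu t)\,\Psi_+\big).$$

By (7), $\|i\partial_t\Psi-H\Psi\|\le P\mu^{1/4}\nu$. The operator $H$ is self-adjoint and its domain contains $\Psi_\pm$. So Duhamel's formula gives

$$\|e^{-iHt}\Psi_--\Psi(t)\|\le P\mu^{1/4}\nu t.$$

Replacing $\Psi_\pm$ by $\Phi_\pm$ proves (8).

Gaussian tail bounds give $\|1_{W_\pm^c}\Phi_\pm\|\le P\mu^{3/4}\le\epsilon/100$. Since the wells are disjoint,

$$\|1_{W_+}e^{-iHt}\Phi_-\|\ge|\sin\nu t|-3\epsilon/100.$$

For the simulation, take a public periodic box of size poly that contains the wells and the supports of $\Psi_\pm$ in its interior. Discretize the kinetic energy by second differences on a grid, and sample all functions on that grid.

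The argument above used only (7) and the Gaussian tail bounds. For fixed $d,q,\epsilon$, the functions involved are smooth, with derivatives bounded on the box uniformly over the instances. So on a sufficiently fine public grid, the sampled functions satisfy the same inequalities with the errors doubled. The same argument then applies to the discrete Hamiltonian.

Its kinetic part and the initial state are public. Its diagonal part has norm at most poly, and $t\le\pi/\nu\le\mathrm{poly}$. Lemma 2.2 implements the evolution to error $\epsilon/100$ with poly queries, regardless of the grid size. The final state has norm at least $|\sin\nu t|-\epsilon/4$ on $W_+$. Hence the measurement lands in $W_+$ with probability at least $\sin^2(\nu t)-\epsilon/2$. ∎
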